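\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\MVM}{\mathrm{MVM}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Maximal Number of Modes of a \\ Multivariate von Mises Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The multivariate von Mises (sine) distribution serves as a building
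  block in mixture models for angular data, although a single such
  distribution may already be multimodal.  Mardia and Voss found an
  example with six modes in three dimensions.  We show that their
  example can be substituted for any one angle of another von Mises
  distribution, so that two extra dimensions multiply the number of
  non-degenerate modes by six.  For odd~$p$ this gives $p$-variate
  distributions with at least $6^{(p-1)/2}$ isolated modes,
  exponentially more than~$2^p$.  We prove that this number is optimal
  in two senses.  For $p=3$, no choice of parameters gives more than
  six isolated modes.  For every~$p$, in the limit of small positive
  concentration, even with several widely separated scales of
  interaction, the density has at most $6^{(p-1)/2}$ global maxima,
  and this bound is attained when $p$ is a power of three.  For
  unrestricted parameters, the exponential growth rate of the maximal
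  number of isolated modes is shown to lie between $\sqrt6$ and~$4$.
\end{abstract}


\section{Introduction}

The shape of a protein is commonly recorded as a list of dihedral
angles, and samples of such angles tend to fall into clusters.
\citet{MKZTH12} model these data by mixtures of multivariate von Mises
distributions, with the intention that each component describes one
cluster.  Unlike a normal distribution, however, one component can have
several modes.  This affects the interpretation of a fitted model as
well as every numerical method which relies on local search, and it is
natural to ask how many modes there can be.

The distribution $\MVM(\mu,\kappa,\Lambda)$ of \citet{MHTS08} lives on
the torus $\T^p$.  The location $\mu$ has no influence on the number of
modes, so we take $\mu=0$ throughout.  The density is then proportional
to $\exp f(\theta)$, where
\begin{equation}\label{eq:f}
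  f(\theta) = \kappa^\top c + \frac12 s^\top\Lambda s,
  \qquad c_i=\cos\theta_i,\quad s_i=\sin\theta_i.
\end{equation}
Here $\kappa_i\geq0$ for all~$i$, and the matrix
$\Lambda=(\lambda_{ij})$ is symmetric with zero diagonal.  We write
$\kappa>0$ if all $\kappa_i$ are positive.  By a \emph{mode} we always
mean an isolated one, \textit{i.e.}\ a strict local maximum of~$f$, and
we denote by $M(p)$ the supremum of the number of modes over all
$\kappa$ and~$\Lambda$.

In the bivariate case there are one or two modes \citep{MTS07}.  For
general~$p$, \citet{MV14} prove unimodality when
$\diag(\kappa)-\Lambda$ is positive definite.  They also exhibit a
trivariate density with $\kappa=0$ which is maximal along a closed loop
of six segments, and they show that a small $\kappa>0$ breaks the loop
into six modes.  Independent copies of this example give
$6^{p/3}\approx1.82^p$ modes when $p$ is divisible by three.  For
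$\kappa=0$ the modes correspond to the strict local maxima of a
quadratic form on $\{-1,1\}^p$.  \citet{Sp16} proves that there are at
most $\binom{p}{\lfloor p/2\rfloor}$ of these, a number which for
even~$p$ is attained when all off-diagonal entries of $\Lambda$
equal~$-1$.  We know of no earlier example with more than $2^p$ modes,
and of no earlier proof that six is the maximum for $p=3$.  The
corresponding problem for Gaussian mixtures has received more
attention \citep[see \textit{e.g.}][]{AEH20,OK26}.

In this article we show that the bound for $\kappa=0$ is exceeded by an
exponential factor once $\kappa>0$ is allowed.  After some preparations
in section~\ref{S:crit}, which include the bound $M(p)<4^p$, we prove
in section~\ref{S:many} that $M(p+2)\geq 6M(p)$ and hence
\begin{equation}\label{eq:main}
  M(p)\geq
  \begin{cases}
    6^{(p-1)/2} & \text{if $p$ is odd,}\\
    2\cdot 6^{(p-2)/2} & \text{if $p$ is even.}
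  \end{cases}
\end{equation}
The right-hand side grows like $2.449^p$ and exceeds $2^p$ for all
$p\geq5$.  The construction applies the perturbation of Mardia and Voss
repeatedly, on widely separated scales.  In section~\ref{S:low} we show
that, as far as global maxima are concerned, nothing is gained by
replacing their loop with another extended maximum: every such repeated
perturbation leads to at most $6^{(p-1)/2}$ global maxima, with equality
for our construction when $p$ is a power of three.  Finally, in
section~\ref{S:three}, we count complex critical points to prove
$M(3)=6$.  Thus \eqref{eq:main} is an equality for $p\leq3$.  We do not
know whether this remains true for larger~$p$.


\section{Critical Points}
\label{S:crit}

In this section we reduce the problem to non-degenerate critical points
of a function on a cube, and we derive a general upper bound.  The
critical points of $f$ are the solutions of
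\begin{equation}\label{eq:grad}
  \partial_i f = -\kappa_i s_i + c_i(\Lambda s)_i = 0,
  \qquad i=1,\ldots,p.
\end{equation}
We call the parameters \emph{generic} if $\kappa>0$, if
$\lambda_{ij}\neq0$ for all $i\neq j$, and if all critical points
of~$f$ are non-degenerate, \textit{i.e.}\ have a non-singular Hessian.

\begin{lemma}\label{L:generic}
  If some choice of parameters gives at least $N$ modes, then so does
  some generic choice.
\end{lemma}

\begin{proof}
  Surround $N$ modes by disjoint closed balls, each with $f$ strictly
  smaller on the boundary than at the centre.  After a small change of
  the parameters, each ball still has a local maximum in its interior.
  It therefore suffices to show that almost all parameters are generic.

  Consider $\nabla f$ as a function of $(\theta,\kappa,\Lambda)$ on the
  set where $s\neq0$ and $\kappa>0$.  Its derivative with respect to
  $\kappa_i$ is $-s_ie_i$, where $e_i$ is the $i$th unit vector.  If
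  $s_i=0$, choose $j$ with $s_j\neq0$; then the derivative with respect
  to $\lambda_{ij}$ is $\pm s_je_i$.  Thus the map is a submersion, and
  by the parametric form of Sard's theorem, for almost all parameters
  all critical points with $s\neq0$ are non-degenerate.  At each of the
  $2^p$ points with $s=0$, the determinant of the Hessian is a
  polynomial in the parameters which does not vanish for $\Lambda=0$,
  $\kappa>0$, and hence is non-zero almost everywhere.
\end{proof}

Let $\kappa>0$.  Since $(\Lambda s)_i$ does not depend on $\theta_i$,
the function $\theta_i\mapsto f(\theta)$ is a sinusoid, and $c_i>0$ at
its only local maximum.  Thus all local maxima of $f$ lie in
$(-\pi/2,\pi/2)^p$.  On this set we can use $s$ as the coordinate, and
$f$ takes the form
\begin{equation}\label{eq:F}
  F(s)=\sum_{i=1}^p\kappa_i\sqrt{1-s_i^2}+q_0(s)
\end{equation}
with $q_0(s)=\frac12s^\top\Lambda s$.  We consider $F$ on the closed
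cube $[-1,1]^p$.  Because the square roots have infinite slope
at~$\pm1$, there are no local maxima on the boundary, so the local and
global maxima of $F$ correspond exactly to those of~$f$.

Let $\ind(s)$ be the number of positive eigenvalues of the Hessian of
$F$ at~$s$.  For all small $\delta>0$, the field $-\nabla F$ points
outwards on the boundary of $[-1+\delta,1-\delta]^p$ and so has degree
one.  For generic parameters this gives
\begin{equation}\label{eq:degree}
  \sum_{s\colon\nabla F(s)=0}(-1)^{\ind(s)}=1.
\end{equation}

We also use the following form of the theorem of \citet{Be75}; see
\citet[section~5.5]{Fu93}.  If the exponents of $p$ Laurent polynomials
in $p$ variables all lie in a convex lattice polytope~$\Delta$, then
they have at most $p!\vol(\Delta)$ isolated common zeros in
$(\C\setminus\{0\})^p$, counted with multiplicity.

\begin{proposition}\label{P:upper}
  The system~\eqref{eq:grad} has at most $4^p-p\,2^p$ isolated
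  solutions $\theta\in(\C/2\pi\mathbb{Z})^p$, counted with
  multiplicity, and
  \begin{equation*}
    M(p)\leq\frac12\bigl(4^p-(p+1)2^p\bigr)+1.
  \end{equation*}
\end{proposition}

\begin{proof}
  In the variables $z_i=\exp(\ii\theta_i)$, each $\partial_if$ is a
  Laurent polynomial with exponents in
  $\Delta=\{x\in\R^p:\|x\|_\infty\leq1,\ \|x\|_1\leq2\}$.  The part of
  $\Delta$ in one orthant is a simplex of volume $2^p/p!$ from which
  $p$ simplices of volume $1/p!$ have been removed.  Hence
  $p!\vol(\Delta)=2^p(2^p-p)$, which proves the first claim.

  For the second claim we may assume that the parameters are generic.
  All $2^p$ points with $s=0$ are critical, and only one of them lies
  in $(-\pi/2,\pi/2)^p$.  Thus $F$ has $N\leq4^p-(p+1)2^p+1$ critical
  points.  By~\eqref{eq:degree}, exactly $(N+1)/2$ of them have even
  index, and the modes are among these.
\end{proof}


\section{Many Modes}
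\label{S:many}

In this section we prove~\eqref{eq:main}.  We first describe how an
arbitrary extended maximum breaks up under perturbation, since the
general statement is needed again in section~\ref{S:low}.

By a \emph{multi-affine quadratic} we mean a function
$q(s)=a+b^\top s+\frac12s^\top\Lambda s$ on a cube $[-1,1]^n$, where
$\Lambda$ is symmetric with zero diagonal.  A \emph{face} of the cube
is obtained by setting some coordinates, called \emph{fixed}, to
$\pm1$; the other coordinates are \emph{free}.  From now on we allow
$q_0$ in~\eqref{eq:F} to be any multi-affine quadratic, always with
$\kappa>0$.  The restriction of $F$ to a face is then again of the
form~\eqref{eq:F}, so its local maxima lie in the relative interior of
the face.  By convention, a vertex is its own relative interior and is
a non-degenerate maximum of every function restricted to it.

\begin{lemma}\label{L:faces}
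  The set where a multi-affine quadratic $q$ attains its maximum is a
  union of faces.  Let $\CF(q)$ be the collection of those of these
  faces which are maximal under inclusion.  If $s$ is in the relative
  interior of $C\in\CF(q)$, then $\partial_iq(s)=0$ for all free~$i$
  and $s_i\,\partial_iq(s)>0$ for all fixed~$i$.  Moreover,
  $\lambda_{ij}=0$ whenever $i$ and $j$ are both free.
\end{lemma}

\begin{proof}
  If $s$ is a maximiser with $|s_i|<1$, then $q$, being affine
  in~$s_i$, does not change when $s_i$ is varied.  Varying one
  coordinate at a time, we see that $q$ is constant on the smallest
  face containing~$s$.  This proves the first claim, and the claims
  about free coordinates hold because $q$ is constant on~$C$.  For
  fixed~$i$, the function $s_i\,\partial_iq$ is affine and non-negative
  on~$C$.  If it vanished at a point of the relative interior, it would
  vanish on all of~$C$, and making $i$ free would give a larger face of
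  maximisers.
\end{proof}

The next lemma is a variant of a standard argument for penalty methods
\citep[\textit{cf.}][]{FM68}.

\begin{lemma}\label{L:lift}
  Let $F$ be of the form~\eqref{eq:F}, let $q$ be a multi-affine
  quadratic and put $F_L=F+Lq$.
  \begin{enumerate}
  \item Let $C\in\CF(q)$ and let $x$ be a non-degenerate local maximum
    of $F|_C$.  Then, for large~$L$, the function $F_L$ has a
    non-degenerate local maximum $x^L$, and $x^L\to x$ as $L\to\infty$.
    If $L_k\to\infty$ and $t^k\to x$, where $t^k$ is a critical point
    of $F_{L_k}$, then $t^k=x^{L_k}$ for all large~$k$.
  \item Assume that, for every $C\in\CF(q)$, all global maxima of
    $F|_C$ are non-degenerate.  Then, for large~$L$, every global
    maximum of $F_L$ equals $x^L$ for one of the finitely many points
    $x$ which maximise $F$ on $\bigcup_{C\in\CF(q)}C$.
  \end{enumerate}
\end{lemma}

\begin{proof}
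  Let $\alpha$ be the vector of free coordinates of~$C$, with value
  $\alpha^*$ at~$x$.  For fixed $j$ we substitute $s_j=x_j\cos\beta_j$
  and $\sqrt{1-s_j^2}=\sin\beta_j$, so that near $x$ the open cube
  corresponds to $\beta_j>0$.  Then $F$ and $q$ become analytic
  functions of $(\alpha,\beta)$ on a full neighbourhood of
  $(\alpha^*,0)$.  The function $q$ is even in each $\beta_j$ and
  constant for $\beta=0$, and thus
  \begin{equation*}
    q(\alpha,\beta)=\max q-\frac12\beta^\top A(\alpha)\beta+\CO(|\beta|^4),
  \end{equation*}
  where $A(\alpha)$ is diagonal with entries
  $x_j\,\partial q/\partial s_j$, evaluated on~$C$.  By
  lemma~\ref{L:faces} these entries are positive.

  Put $\eps=1/L$ and $\beta=\eps y$.  The critical points of $F_L$ are
  given by
  \begin{equation}\label{eq:scaled}
    \begin{split}
    \nabla_\alpha F(\alpha,\eps y)+\eps^{-1}\nabla_\alpha q(\alpha,\eps y)&=0,\\
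    \nabla_\beta F(\alpha,\eps y)+\eps^{-1}\nabla_\beta q(\alpha,\eps y)&=0.
    \end{split}
  \end{equation}
  Since $\nabla q(\alpha,0)=0$, these equations extend analytically to
  $\eps=0$, where they read $\nabla_\alpha F(\alpha,0)=0$ and
  $\kappa'-A(\alpha)y=0$.  Here $\kappa'$ consists of the $\kappa_j$
  with $j$ fixed.  One solution is $(\alpha^*,y^*)$ with
  $y^*=A(\alpha^*)^{-1}\kappa'$.  The Jacobian at this solution is
  block triangular, with diagonal blocks $H$ and $-A(\alpha^*)$, where
  $H$ is the negative definite Hessian of $F|_C$ at~$x$.  By the
  implicit function theorem, for small $\eps$ there is a locally unique
  solution $(\alpha^*,y^*)+\CO(\eps)$.  As $y^*$ has positive entries,
  for $\eps>0$ this solution defines a point $x^L$ of the open cube.
  In the coordinates $(\alpha,\beta)$, the Hessian of $F_L$ at $x^L$ is
  \begin{equation*}
    \begin{pmatrix}
      H+\CO(\eps) & \CO(1)\\
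      \CO(1) & -LA(\alpha^*)+\CO(1)
    \end{pmatrix}.
  \end{equation*}
  For large $L$, the lower right block and its Schur complement
  $H+\CO(\eps)$ are both negative definite.  Thus $x^L$ is a
  non-degenerate local maximum.

  Near $(\alpha^*,0)$, the norm of $\nabla_\beta q$ is at least a
  constant times $|\beta|$, while $\nabla_\beta F$ is bounded.  Along
  the sequence $t^k$, the second equation in~\eqref{eq:scaled}
  therefore shows first that $y$ is bounded, and then that $y\to y^*$.
  Local uniqueness gives $t^k=x^{L_k}$ for large~$k$.  This proves the
  first statement.

  For the second statement, let $L_k\to\infty$ and let $t^k$ be a
  global maximum of~$F_{L_k}$.  Passing to a subsequence, we can assume
  $t^k\to x$.  For every maximiser $z$ of $q$ we have
  $F(t^k)-F(z)\geq L_k\bigl(\max q-q(t^k)\bigr)\geq0$.  Hence
  $q(x)=\max q$ and $F(x)\geq F(z)$.  Thus $x$ maximises $F$ on the
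  union of the faces in $\CF(q)$, and in particular on one of them.  By
  the first statement, $t^k=x^{L_k}$ for large~$k$.  So there is no
  sequence of counterexamples with $L_k\to\infty$.
\end{proof}

We apply the lemma to the loop of \citet[example~2]{MV14}.  Up to a
change of sign in one coordinate, this loop is the set of maximisers of
\begin{equation*}
  h(x,y,z)=-xy-xz-yz
\end{equation*}
on $[-1,1]^3$.  The identity
\begin{equation*}
  2-2h(x,y,z)=(1+x)(1+y)(1+z)+(1-x)(1-y)(1-z)
\end{equation*}
shows that $\CF(h)$ consists of the six edges on which one coordinate
equals $1$ and another equals~$-1$.  The observation behind our
construction is that, on each of these edges, the free coordinate $t$
satisfies
\begin{equation}\label{eq:key}
  x+y+z=t,\qquad
  \sqrt{1-x^2}+\sqrt{1-y^2}+\sqrt{1-z^2}=\sqrt{1-t^2}.
\end{equation}
The left-hand sides are the same for all six edges.  Three angles which
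are confined to the loop therefore imitate a single angle, and they can
do so in six ways.

Given $(\kappa,\Lambda)$ and $T\subseteq\{1,\ldots,p\}$, we
\emph{split} the coordinates in $T$ with strength $L$ as follows.  Each
$i\in T$ is replaced by three copies, and each other coordinate is its
own only copy.  All copies of $i$ have concentration~$\kappa_i$.  The
interaction is $\lambda_{ij}$ between a copy of $i$ and a copy of
$j\neq i$, and $-L$ between different copies of the same coordinate.
The diagonal entries are zero.

\begin{proposition}\label{P:split}
  Let $\kappa>0$ and assume that $\MVM(0,\kappa,\Lambda)$ has $N$
  non-degenerate modes.  For large~$L$, splitting the coordinates in
  $T$ gives a von Mises distribution of dimension $p+2|T|$ with at
  least $6^{|T|}N$ non-degenerate modes.
\end{proposition}

\begin{proof}
  Write $s_{ia}$ for the copies of $s_i$ and put $t_i=\sum_as_{ia}$.
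  The new distribution corresponds to the function $\tilde F+Lq$, where
  \begin{equation*}
    \tilde F=\sum_{i,a}\kappa_i\sqrt{1-s_{ia}^2}+\frac12t^\top\Lambda t,
    \qquad
    q=\sum_{i\in T}h(s_{i1},s_{i2},s_{i3}).
  \end{equation*}
  Since $\Lambda$ has zero diagonal, $t^\top\Lambda t$ is a
  multi-affine quadratic in the~$s_{ia}$.  The collection $\CF(q)$
  consists of $6^{|T|}$ faces, obtained by choosing one edge of the
  loop for each $i\in T$.  By~\eqref{eq:key}, on each of these faces
  $t$ is the vector of free coordinates and $\tilde F=F(t)$, where $F$
  belongs to the original distribution.  So the restriction of
  $\tilde F$ to each face has $N$ non-degenerate local maxima.  These
  $6^{|T|}N$ points are distinct, because different faces have disjoint
  relative interiors.  The first part of lemma~\ref{L:lift} completes
  the proof.
\end{proof}

\begin{corollary}\label{C:lower}
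  We have $M(p+2)\geq6M(p)$ for all $p\geq1$, and \eqref{eq:main}
  holds.  The limit $\lim_{p\to\infty}M(p)^{1/p}$ exists and lies in
  $[\sqrt6,4]$.
\end{corollary}

\begin{proof}
  By proposition~\ref{P:upper} and lemma~\ref{L:generic}, the number
  $M(p)$ is finite and is attained for generic parameters.  Splitting
  one coordinate gives the first claim.  Clearly $M(1)=1$.  For $p=2$,
  $\kappa=(1,1)$ and $\lambda_{12}=2$, the points
  $s=\pm\frac12(\sqrt3,\sqrt3)$ are critical for~$F$, with negative
  definite Hessian $\Lambda-8I$.  Thus $M(2)\geq2$, and \eqref{eq:main}
  follows by induction.  Product distributions show
  $M(p+p')\geq M(p)M(p')$, so the limit exists by Fekete's lemma.  It
  is bounded below by~\eqref{eq:main} and above by
  proposition~\ref{P:upper}.
\end{proof}

Repeated splitting involves several scales.  We say that a statement
holds \emph{for $L_1\gg\cdots\gg L_m\gg1$} if it holds whenever $L_m$
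is large enough, $L_{m-1}$ is large enough given~$L_m$, and so on, with
$L_1$ chosen last.  If finitely many statements hold in this sense,
then so does their conjunction.

\medskip

\noindent
\textbf{Example~1} ($p=5$, at least 36 modes).
Splitting a univariate distribution, and then splitting one of the
three copies, gives $\kappa=(1,1,1,1,1)$ and
\begin{equation*}
  \Lambda=-\begin{pmatrix}
    0&L_1&L_1&L_2&L_2\\
    L_1&0&L_1&L_2&L_2\\
    L_1&L_1&0&L_2&L_2\\
    L_2&L_2&L_2&0&L_2\\
    L_2&L_2&L_2&L_2&0
  \end{pmatrix}.
\end{equation*}
For $L_1\gg L_2\gg1$ there are at least 36 modes, compared with at most
10 when $\kappa=0$.  In terms of~$s$, and up to permutations within
$\{1,2,3\}$ and within $\{4,5\}$, the construction gives one mode near
$(0,1,-1,1,-1)$ and two modes near each of $\pm(1,1,-1,-1,0)$.  The two
modes of such a pair differ in which of $s_1$ and $s_2$ is closer to
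the boundary of the cube.

\medskip

\noindent
\textbf{Example~2} ($p=3^m$, exactly $6^{(p-1)/2}$ global maxima).
Identify the coordinates with the leaves of a complete ternary tree of
height~$m$.  Let all $\kappa_i=1$, and let $\lambda_{ij}=-L_k$ if the
lowest common ancestor of $i\neq j$ is $k$ levels above the leaves.  We
claim that, for $L_1\gg\cdots\gg L_m\gg1$, the global maxima are
$6^{(p-1)/2}$ non-degenerate points which form one orbit of the
automorphism group of the tree.

This is clear for $m=0$.  The distribution for $m\geq1$ arises from the
one for $m-1$ by splitting all $p/3$ coordinates with strength~$L_1$.
In the notation of the proof of proposition~\ref{P:split}, the
induction hypothesis shows that $\tilde F$ has
\begin{equation*}
  6^{p/3}\cdot6^{(p/3-1)/2}=6^{(p-1)/2}
\end{equation*}
maximisers $x$ on the union of the faces in $\CF(q)$, each
non-degenerate within its face.  They form one orbit, since the
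automorphisms of the smaller tree act transitively on the possible
values of~$t$, while the permutations within triples preserve $t$ and
act transitively on the faces.  By the uniqueness in
lemma~\ref{L:lift}, for large $L_1$ the points $x^{L_1}$ form one orbit
as well, so the density has the same value at all of them.  By the
second part of the lemma they include all global maxima, and the claim
follows.


\section{Low Concentration}
\label{S:low}

The distributions $\MVM(0,\kappa/L,\Lambda)$ and
$\MVM(0,\kappa,L\Lambda)$ have the same modes, so the preceding
examples belong to the regime of low concentration.  In this section we
show that example~2 has the largest number of global maxima possible in
this regime.  The main step is the following inequality, in which
equality holds for the loop $q=h$.  It implies, for instance, that for
$r<n$ at most $6^{r/2}$ faces in $\CF(q)$ have codimension~$r$.

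\begin{proposition}\label{P:faces}
  Let $\rho=\sqrt6$, $w(0)=1$ and $w(d)=\rho^{d-1}$ for $d\geq1$.  Then
  every multi-affine quadratic $q$ on $[-1,1]^n$ satisfies
  \begin{equation*}
    \sum_{C\in\CF(q)}w(\dim C)\leq w(n).
  \end{equation*}
\end{proposition}

The proof is a branching argument of the kind used for the bound of
\citet{MM65} on the number of maximal independent sets of a graph.  We
combine it with the Littlewood--Offord inequality of \citet{Er45}: a
linear equation in $d$ unknowns, with non-zero real coefficients and
arbitrary right-hand side, has at most
$B_d=\binom{d}{\lfloor d/2\rfloor}$ solutions in $\{-1,1\}^d$.

\begin{proof}
  We use induction on~$n$.  For $n\leq1$ the collection $\CF(q)$ has
  one element, of weight one.  Let $n\geq2$ and let $G$ be the graph on
  $\{1,\ldots,n\}$ in which $i$ and $j$ are adjacent if
  $\lambda_{ij}\neq0$.  If $G$ is disconnected, then $q=q'+q''$ with
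  disjoint, non-empty sets of variables, and $\CF(q)$ consists of the
  products of faces from $\CF(q')$ and $\CF(q'')$.  The claim then
  follows from $w(d'+d'')\leq\rho\,w(d')w(d'')$, which is an equality
  for $d',d''\geq1$.  So we can assume that $G$ is connected.

  If $D$ is a proper face of the cube, the members of $\CF(q)$ which
  are contained in $D$ belong to $\CF(q|_D)$.  If $D$ has positive
  dimension and codimension~$r$, then by induction their total weight
  is at most $\rho^{-r}w(n)$.  We call $\rho^{-r}$ the \emph{cost}
  of~$D$.  It suffices to find proper faces of positive dimension, of
  total cost at most one, which \emph{cover} $\CF(q)$ in the sense that
  every member lies in one of them.

  We represent $C\in\CF(q)$ by its centre $x\in\{-1,0,1\}^n$.  By
  lemma~\ref{L:faces}, no two zero coordinates of $x$ are adjacent
  in~$G$, and with $\sgn0=0$ we have
  \begin{equation}\label{eq:sign}
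    x_i=\sgn\Bigl(b_i+\sum_j\lambda_{ij}x_j\Bigr),\qquad i=1,\ldots,n.
  \end{equation}
  If $x_j=0$ and $j$ has degree~$d$, then the neighbours of $j$ are
  fixed and their signs solve a linear equation.  So the members with
  $x_j=0$ can be covered at cost at most $u_d=B_d\rho^{-d}$.  This
  sequence is decreasing, because $B_{d+1}\leq2B_d$, and
  \begin{equation*}
    u_2=1/3,\qquad u_3<0.205,\qquad u_4=1/6.
  \end{equation*}

  \emph{Case 1: some vertex $j$ has degree at least four.}  Using the
  two facets $s_j=\pm1$ for the members with $x_j\neq0$, we obtain a
  cover of cost at most $2/\rho+1/6<0.984$.

  \emph{Case 2: all degrees are at most three and $G$ is not complete.}
  Let $i$ be a vertex of minimal degree~$d$.  Since $G$ is not
  complete, some other vertex is not adjacent to~$i$, so fixing $i$ and
  its neighbours leaves a face of positive dimension.  Consider the
  members of $\CF(q)$ in which all neighbours of $i$ are fixed.  For at
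  most $B_d$ of the $2^d$ sign patterns, \eqref{eq:sign} gives $x_i=0$.
  For each other pattern it determines $x_i\in\{-1,1\}$.  Hence these
  members can be covered at cost at most
  $\tilde u_d=\rho^{-d}\bigl(B_d+(2^d-B_d)/\rho\bigr)$, where
  \begin{equation*}
    \tilde u_1<0.575,\qquad\tilde u_2<0.470,\qquad\tilde u_3<0.344.
  \end{equation*}
  It remains to cover the members in which a neighbour of $i$ is free.
  If all neighbours have degree three, the total cost is at most
  $\tilde u_d+du_3<0.96$.  If $d=1$, the neighbour has degree at least
  two, and the total cost is at most $\tilde u_1+u_2<0.91$.

  Otherwise $d=2$, and $i$ has neighbours $j$ and $k$, where $j$ has
  degree two.  Let $l$ be the second neighbour of~$j$.  If $l\neq k$,
  we cover the members with $x_k=0$ at cost at most~$u_2$.  For the
  remaining members we have $x_j=0$ and $x_k=\pm1$.  Here
  \eqref{eq:sign} at $i$ determines $x_i$ from~$x_k$, and then
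  \eqref{eq:sign} at $j$ determines~$x_l$.  As $i$ and $l$ are fixed,
  two faces of codimension three cover these members.  If $l=k$, then
  $k$ has a third neighbour, since $G$ is connected and not complete.
  We cover the members with $x_j=0$ at cost at most~$u_2$.  If $x_k=0$,
  then $x_i=\pm1$ determines $x_j$, and \eqref{eq:sign} at $k$
  determines the sign of the third neighbour.  Again two faces of
  codimension three suffice.  In both situations the total cost is at
  most $\tilde u_2+u_2+2\rho^{-3}<0.95$.

  \emph{Case 3: $G$ is complete and $n\in\{2,3,4\}$.}  All members of
  $\CF(q)$ are now vertices or edges and have weight one.  We need to
  show that their number is at most $2$, $6$ and $14$, respectively.
  The members are the edges and the isolated vertices of the subgraph
  $\Gamma$ of the cube which is induced by the maximising vertices.
  This graph is bipartite.  It contains no four-cycle, since a
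  four-cycle spans a two-dimensional face, on which $q$ would be
  maximal.  In particular, $\Gamma$ has at most $3\cdot2^{n-2}$
  vertices.  This settles $n=2$.

  Let $\Gamma$ have $e$ edges and $\nu$ non-isolated vertices, of which
  $a\leq\nu/2$ lie in one class of the bipartition.  Any two of these
  $a$ vertices have at most one common neighbour.  Summing over the
  non-isolated vertices $y$ of the other class, we get
  \begin{equation*}
    e-(\nu-a)=\sum_y(\deg y-1)\leq\sum_y\binom{\deg y}{2}\leq\binom a2.
  \end{equation*}
  For $n=3$ we have $a\leq3$, hence $e\leq\nu$ and $|\CF(q)|\leq6$.
  For $n=4$ there are at most $B_3=3$ edges in each direction, so
  $e\leq12$, and we are done if at most two vertices are isolated.
  Otherwise $\nu\leq9$ and $a\leq4$, hence $e\leq\nu+2$ and
  $|\CF(q)|\leq12+2$.  This completes the proof.
\end{proof}

\begin{corollary}\label{C:low}
  Let $\kappa>0$ and let $\Lambda_1,\ldots,\Lambda_m\in\R^{p\times p}$
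  be symmetric with zero diagonal.  Then, for
  $L_1\gg\cdots\gg L_m\gg1$, the density of
  \begin{equation*}
    \MVM(0,\kappa,L_1\Lambda_1+\cdots+L_m\Lambda_m)
  \end{equation*}
  has at most $6^{(p-1)/2}$ global maxima, all of them non-degenerate.
  For $p=3^m$ the bound is attained.
\end{corollary}

\begin{proof}
  We prove the following statement by induction on~$m$, for all
  $n\geq0$, all $\kappa>0$ and all multi-affine quadratics
  $q_1,\ldots,q_m$ on $[-1,1]^n$: for $L_1\gg\cdots\gg L_m\gg1$, the
  function
  \begin{equation*}
    \sum_{i=1}^n\kappa_i\sqrt{1-s_i^2}+\sum_{k=1}^mL_kq_k(s)
  \end{equation*}
  has at most $w(n)$ global maxima, all non-degenerate.  For $m=0$ the
  only maximum is $s=0$, and it is non-degenerate.  For $m\geq1$ write
  the function as $F+L_1q_1$.  We apply the induction hypothesis on
  each of the finitely many faces $C\in\CF(q_1)$.  It shows that, for
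  $L_2\gg\cdots\gg L_m\gg1$, every $F|_C$ has at most $w(\dim C)$
  global maxima, all non-degenerate.  By lemma~\ref{L:lift}, for large
  $L_1$ the global maxima of $F+L_1q_1$ are non-degenerate and their
  number is at most $\sum_Cw(\dim C)$.  By proposition~\ref{P:faces},
  this is at most $w(n)$.  The last claim is example~2.
\end{proof}

We stress that the corollary concerns global maxima in a limiting
regime.  It does not give an upper bound for $M(p)$.


\section{Three Dimensions}
\label{S:three}

In this section we return to arbitrary parameters and determine $M(p)$
for $p\leq3$.  Let $P=\diag(\kappa)-\Lambda$, so that $-P$ is the
Hessian of $F$ at the origin.  We first dispose of an easy case, by
extending the argument which \citet{MV14} use for positive
definite~$P$.

\begin{lemma}\label{L:one}
  If $p\geq2$, the parameters are generic and $P$ has at most one
  negative eigenvalue, then there are at most two modes.
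\end{lemma}

\begin{proof}
  A critical point $s\neq0$ of $F$ lies in the kernel of
  $P'=\diag(\kappa_i/c_i)-\Lambda$.  Since $P$ is non-singular and
  $P'-P$ is positive semi-definite, the second smallest eigenvalue of
  $P'$ is positive.  Thus $P'$ is positive semi-definite, with kernel
  spanned by~$s$.  The negative of the Hessian of $F$ at $s$ is $P'+D$,
  where $D=\diag\bigl(\kappa_i(c_i^{-3}-c_i^{-1})\bigr)$ is positive
  semi-definite and $s^\top Ds>0$.  Hence every non-zero critical point
  has index zero.  By~\eqref{eq:degree}, either there is no such point,
  or there are two and the origin is not a mode.
\end{proof}

For $p=3$, proposition~\ref{P:upper} allows 40 complex critical points
and only gives $M(3)\leq17$.  To improve on this, we show that many of
the 40 points are trapped in a region which contains no modes.  Let
\begin{equation*}
  \Omega=\bigl\{\theta\in(\C/2\pi\mathbb{Z})^3:
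     \re c_i<0\text{ for at least two indices }i\bigr\}.
\end{equation*}

\begin{lemma}\label{L:trapped}
  Let $p=3$, $\kappa>0$ and $\lambda_{ij}<0$ for all $i\neq j$.  Then
  \eqref{eq:grad} has finitely many complex solutions and, counted with
  multiplicity, at least 18 of them lie in~$\Omega$.
\end{lemma}

\begin{proof}
  At a solution we have $c_i\neq0$, since otherwise $s_i=\pm1$ and
  $\kappa_is_i=0$.  The equations can therefore be written as
  \begin{equation}\label{eq:tan}
    \kappa_i\,s_i/c_i=(\Lambda s)_i,\qquad i=1,2,3.
  \end{equation}

  We first show that the solutions are bounded, locally uniformly in
  the parameters.  Otherwise there is a sequence of parameters,
  converging within the stated range, and of solutions with
  $|s|\to\infty$ and $s/|s|\to y$.  If $y_i\neq0$, then
  $(s_i/c_i)^2\to-1$, and \eqref{eq:tan} gives $(\Lambda y)_i=0$.  The
  principal minors of $\Lambda$ of orders two and three are non-zero,
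  so $y$ has only one non-zero entry, say~$y_1$.  For $j=2,3$ we then
  have $(\Lambda y)_j\neq0$, hence $|s_j/c_j|\to\infty$ and
  $s_j^2\to1$.  Consequently the imaginary part of $(\Lambda s)_1$
  tends to zero, which contradicts~\eqref{eq:tan} and
  $(s_1/c_1)^2\to-1$.  This proves boundedness.  In the coordinates
  $(c,s)$ the solutions form a bounded algebraic subset of $\C^6$, so
  there are finitely many.

  Next we show that no solution lies on the boundary of~$\Omega$.  For
  a complex angle $\alpha+\ii\tau$ with sine $s$ and cosine $c\neq0$ we
  have $\re c=\cos\alpha\cosh\tau$ and
  \begin{equation*}
    s=\sin\alpha\cosh\tau+\ii\cos\alpha\sinh\tau,\qquad
    \frac sc=\frac{\sin\alpha\cos\alpha+\ii\sinh\tau\cosh\tau}{|c|^2}.
  \end{equation*}
  It follows that
  \begin{equation*}
    \re\frac sc=\frac{\cos\alpha}{|c|^2\cosh\tau}\,\re s,\qquad
    \im s=\frac{|c|^2\cos\alpha}{\cosh\tau}\,\im\frac sc.
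  \end{equation*}
  Choose $v_1,v_2,v_3>0$ with $\lambda_{ij}=-v_iv_j$ for $i\neq j$, and
  write $v_is_i=\xi_i+\ii\eta_i$.  For $\{i,j,k\}=\{1,2,3\}$, the
  right-hand side of~\eqref{eq:tan} equals $-v_i(v_js_j+v_ks_k)$.
  Taking real and imaginary parts, we find
  \begin{equation}\label{eq:reim}
    a_i\xi_i=-(\xi_j+\xi_k),\qquad \eta_i=-a_i'(\eta_j+\eta_k),
  \end{equation}
  with real numbers $a_i$ and $a_i'$ which both have the sign of
  $\re c_i$.

  Suppose $\re c_1=0$.  Then $s_1$ is real and non-zero, and $s_1/c_1$
  is imaginary and non-zero.  Together with~\eqref{eq:tan} this gives
  \begin{equation*}
    \xi_1\neq0,\qquad\eta_1=0,\qquad\xi_2+\xi_3=0,\qquad\eta_2+\eta_3\neq0.
  \end{equation*}
  For $i=2,3$, the first equation in~\eqref{eq:reim} becomes
  $(a_2-1)\xi_2=-\xi_1$ and $(a_3-1)\xi_2=\xi_1$, whence $a_2+a_3=2$.
  The second becomes $\eta_2=-a_2'\eta_3$ and $\eta_3=-a_3'\eta_2$,
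  whence $a_2'a_3'=1$.  Thus $\re c_2$ and $\re c_3$ have the same
  sign, and this sign is positive.  By symmetry, if one of the three
  numbers $\re c_i$ vanishes at a solution, the other two are positive.
  At a boundary point of $\Omega$, however, one of them vanishes and
  another is non-positive.

  As the parameters vary, solutions can thus neither escape to infinity
  nor cross the boundary of~$\Omega$.  The total multiplicity of the
  zeros of a holomorphic map near an isolated zero is preserved under
  small perturbations.  So the number of solutions in~$\Omega$, counted
  with multiplicity, is locally constant, and hence constant on the
  convex set of parameters under consideration.

  It remains to list 18 solutions in $\Omega$ for $\kappa_i=1$ and
  $\lambda_{ij}=-1$, where \eqref{eq:tan} reads $s_i/c_i=-(s_j+s_k)$.
  Four of them have $s=0$.  Two more are given by $c_1=c_2=c_3=-1/2$
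  and $s_1=s_2=s_3=\pm\sqrt3/2$.  Finally, let
  $\gamma=(-5\pm\ii\sqrt{15})/4$ be a root of $2\gamma^2+5\gamma+5$,
  let $\sigma^2=1-\gamma^2$, and put
  \begin{equation*}
    c=\Bigl(\gamma,\ \gamma,\ \frac{1+\gamma}{2\gamma}\Bigr),\qquad
    s=\sigma\Bigl(1,\ 1,\ -\frac{1+\gamma}{\gamma}\Bigr).
  \end{equation*}
  These vectors satisfy~\eqref{eq:tan}, and $c_3^2+s_3^2=1$ follows from
  \begin{equation*}
    (1+\gamma)^2(5-4\gamma^2)-4\gamma^2
    =(1-\gamma)(1+2\gamma)(2\gamma^2+5\gamma+5)=0.
  \end{equation*}
  The real part of $c$ is $(-5/4,-5/4,1/4)$.  The two choices of
  $\gamma$, the two choices of $\sigma$ and the three possible
  positions of the exceptional coordinate therefore give twelve further
  solutions in~$\Omega$.
\end{proof}

\begin{proposition}\label{P:three}
  We have $M(1)=1$, $M(2)=2$ and $M(3)=6$.
\end{proposition}

\begin{proof}
  The case $p=1$ is clear, and the lower bounds are contained in
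  corollary~\ref{C:lower}.  For the upper bounds we may assume generic
  parameters.  Since $P$ has positive trace, it has at most $p-1$
  negative eigenvalues.  By lemma~\ref{L:one} it remains to treat the
  case where $p=3$ and $P$ has exactly two negative eigenvalues.

  In this case there is a plane $V\subseteq\R^3$ on which $-P$, and
  hence also $\Lambda$, is positive definite.  As $\Lambda$ has trace
  zero, its third eigenvalue is negative, and so
  $2\lambda_{12}\lambda_{13}\lambda_{23}=\det\Lambda<0$.  After
  replacing one angle by its negative if necessary, we can assume
  $\lambda_{ij}<0$ for all $i\neq j$.  By proposition~\ref{P:upper} and
  lemma~\ref{L:trapped}, at most $40-18=22$ solutions
  of~\eqref{eq:grad} lie outside~$\Omega$.  Four of these have $s=0$.

  We now find six real solutions with $s\neq0$ and exactly one negative
  cosine.  Let $\{i,j,k\}=\{1,2,3\}$ and $c_j,c_k>0$.  The minimum of
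  $f$ over $\theta_i$ is attained at a unique point, which has $c_i<0$
  and depends smoothly on $(s_j,s_k)$.  The minimal value is
  \begin{equation*}
    g(s_j,s_k)=\kappa_j\sqrt{1-s_j^2}+\kappa_k\sqrt{1-s_k^2}
      +\lambda_{jk}s_js_k
      -\sqrt{\kappa_i^2+(\lambda_{ij}s_j+\lambda_{ik}s_k)^2}.
  \end{equation*}
  Every maximiser of $g$ on $[-1,1]^2$ is an interior point and yields
  a critical point of~$f$.  Choose $y\in V\setminus\{0\}$ with
  $\lambda_{ij}y_j+\lambda_{ik}y_k=0$.  The second derivative of $g$ at
  the origin in the direction $(y_j,y_k)$ equals
  \begin{equation*}
    2\lambda_{jk}y_jy_k-\kappa_jy_j^2-\kappa_ky_k^2
    =-y^\top Py+\kappa_iy_i^2>0.
  \end{equation*}
  So the origin is not a maximiser and, being even, $g$ has at least
  two non-zero maximisers.  The three choices of $i$ give the six
  solutions.

  This leaves at most $22-4-6=12$ non-zero critical points of~$F$.  The
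  origin has index two, so it is not a mode, and by~\eqref{eq:degree}
  exactly half of the other critical points have even index.  Hence
  there are at most six modes.
\end{proof}


\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2020)]{AEH20}
C.~Am\'endola, A.~Engstr\"om and C.~Haase.
Maximum number of modes of Gaussian mixtures.
\emph{Information and Inference}, 9:587--600, 2020.

\bibitem[Bernstein(1975)]{Be75}
D.~N. Bernstein.
The number of roots of a system of equations.
\emph{Functional Analysis and its Applications}, 9:183--185, 1975.

\bibitem[Erd\H{o}s(1945)]{Er45}
P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bulletin of the American Mathematical Society}, 51:898--902, 1945.

\bibitem[Fiacco and McCormick(1968)]{FM68}
A.~V. Fiacco and G.~P. McCormick.
\emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}.
Wiley, 1968.

\bibitem[Fulton(1993)]{Fu93}
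W.~Fulton.
\emph{Introduction to Toric Varieties}.
Princeton University Press, 1993.

\bibitem[Mardia and Voss(2014)]{MV14}
K.~V. Mardia and J.~Voss.
Some fundamental properties of a multivariate von Mises distribution.
\emph{Communications in Statistics -- Theory and Methods}, 43:1132--1144, 2014.
arXiv:1109.6042.

\bibitem[Mardia et~al.(2007)]{MTS07}
K.~V. Mardia, C.~C. Taylor and G.~K. Subramaniam.
Protein bioinformatics and mixtures of bivariate von Mises distributions for angular data.
\emph{Biometrics}, 63:505--512, 2007.

\bibitem[Mardia et~al.(2008)]{MHTS08}
K.~V. Mardia, G.~Hughes, C.~C. Taylor and H.~Singh.
A multivariate von Mises distribution with applications to bioinformatics.
\emph{Canadian Journal of Statistics}, 36:99--109, 2008.

\bibitem[Mardia et~al.(2012)]{MKZTH12}
K.~V. Mardia, J.~T. Kent, Z.~Zhang, C.~C. Taylor and T.~Hamelryck.
Mixtures of concentrated multivariate sine distributions with applications to bioinformatics.
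\emph{Journal of Applied Statistics}, 39:2475--2492, 2012.

\bibitem[Moon and Moser(1965)]{MM65}
J.~W. Moon and L.~Moser.
On cliques in graphs.
\emph{Israel Journal of Mathematics}, 3:23--28, 1965.

\bibitem[Okahara and Kobayashi(2026)]{OK26}
R.~Okahara and K.~Kobayashi.
Three homoscedastic Gaussian components have at most four modes.
arXiv:2610.15369, 2026.

\bibitem[Spink(2016)]{Sp16}
H.~Spink.
Local maxima of quadratic Boolean functions.
\emph{Combinatorics, Probability and Computing}, 25, 2016.
arXiv:1310.1570.

\end{thebibliography}

\end{document}
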